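\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\hSigma}{\hat{\Sigma}}
\newcommand{\SoS}{\mathrm{SoS}_4}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Degree-4 Sum-of-Squares Lower Bounds for Sparse PCA\\ from a True Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ma and Wigderson that the degree-4 {\em Sum-of-Squares} (SoS) relaxation of {\em Sparse PCA} needs about $k^2$ samples to detect a planted $k$-sparse vector. The proof covers their whole range of parameters and all their noise distributions. It rests on the observation that the relaxation is fooled by the moments of a {\em true} probability distribution on the sphere, so that the moment matrix is automatically positive semidefinite. The distribution mixes a vector that has one large coordinate with a vector whose coordinates all have the same magnitude. Each violates the constraints $x_i^3=x_i$, and the two violations cancel exactly. The data enter through two entrywise estimates, both instances of the scalar Bernstein inequality.
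\end{abstract}

\section{Introduction}

We first recall the trade-off in question and what is known about it, and then explain how the new proof differs from the existing ones.

\subsection{Sample size vs.\ running time}

A structural assumption such as sparsity can greatly reduce the number of samples that determine an unknown parameter. The estimators achieving this saving often search an exponentially large set, and their efficient substitutes need more data. One can give evidence that the extra data are necessary by a reduction from a problem believed to be hard, or by an unconditional lower bound against a strong family of algorithms. This paper concerns the second approach.

\subsection{Sum-of-Squares relaxations}

The degree-$d$ SoS relaxation of a polynomial program \cite{Las01,Par00} optimizes over {\em pseudo-moments}: linear functionals on polynomials of degree at most $d$ that respect the constraints and are nonnegative on squares. See \cite{BS14} for a survey. To prove a lower bound one exhibits pseudo-moments with a large objective value, and the hard step is usually to show that their matrix is positive semidefinite (PSD). For degree 4 on the hypercube, this has been done by Gram matrix constructions \cite{BK18} and by lifting degree-2 solutions \cite{MRX19}.

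\subsection{Sparse PCA}

In Sparse PCA one sees $n$ samples in $\R^p$ with covariance $I+\lambda vv^T$, where $v$ is an unknown $k$-sparse unit vector. For constant $\lambda$, exhaustive search detects $v$ from $O(k\log p)$ samples. In high dimension the known efficient methods need roughly $k^2$. Berthet and Rigollet \cite{BR13} explained this gap by a reduction from Planted Clique, and Krauthgamer, Nadler and Vilenchik \cite{KNV15} established it for the degree-2 relaxation.

Ma and Wigderson \cite{MW15} established it for degree 4. They add two PSD tensors $P$ and $Q$ whose sum nearly satisfies the constraints, repair the sum entry by entry, and show that the repair preserves positivity. The errors are controlled by seven pseudorandomness properties, whose verification uses Orlicz-norm inequalities, decoupling and matrix concentration.

The other routes we know are longer. One, pointed out in \cite{MW15}, combines reductions with the degree-4 lower bounds for Planted Clique \cite{HKP15,RS15}, recently sharpened in \cite{XFQT26}. These bounds rely on norm estimates for random matrices with dependent entries. Another is the pseudo-calibration machinery of Potechin and Rajendran \cite{PR20}. It reaches polynomially large degree for Gaussian data, but it assumes $n\le \min\{p^{1-\varepsilon},k^{2-\varepsilon}\}/\lambda^2$ and satisfies the sparsity constraint only approximately.

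\subsection{Contribution of this paper}

We reprove the main theorem of \cite{MW15}, the lower bound for detection, at full strength (Theorem~\ref{thm:detect}). Our feasible solution consists of the moments of an actual random vector $x$ with $\|x\|^2=k$. Positivity and the norm constraints then need no proof. The vector is not sparse, but degree 4 tests the equation $x_s^3=x_s$ only through the matrix $\E[(x_s^3-x_s)x_t]$, which we call the {\em defect} of $x$. We compute the defect of a {\em spiked} vector in closed form, and we choose a {\em flat} vector whose defect is a negative multiple of it. A mixture of the two has defect zero, so there is nothing to repair. The only outside results used are Bernstein's inequality and the arcsine formula for signs of Gaussians.

Several ingredients come from earlier work. Passing to $O(\lambda n)$ coordinates, isolating a pseudorandomness condition, and combining two components are all taken from \cite{MW15}. Our spiked vector is a randomly rounded analogue of their $P$, which also resembles the correction terms of \cite{HKP15,RS15}. Our flat vector takes the place of their $Q$. Prescribing the correlations of Gaussian signs by first applying a sine is a classical device, used for example by Krivine \cite{Kri79}. To our knowledge, what is new is the use of a true distribution for this problem and the exact cancellation.

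\medskip\noindent{\bf Organization:} Sections~\ref{sec:model} and~\ref{sec:results} give the definitions and the theorems. Section~\ref{sec:design} builds the distribution, and Section~\ref{sec:proofs} derives the theorems from it. Two lemmas used in the construction are proved in Section~\ref{sec:analysis}, and the estimates on the data in Section~\ref{sec:random}. Section~\ref{sec:tools} states the textbook facts we quote, and Section~\ref{sec:end} discusses the limits of the method.

\section{The model and the relaxation}\label{sec:model}

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $|\cdot|_1$ for the sum of the absolute values of the entries. For symmetric matrices, $\inner{A,B}=\tr(AB)$, and $A\succeq B$ means that $A-B$ is PSD. We set $\sign(0)=1$. Constants may depend on the variance proxy below, which is regarded as fixed, as in \cite{MW15}.

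\subsection{Detection and estimation}

Let $\Xi\in\R^{p\times n}$ and $g\in\R^n$ have jointly independent entries of mean 0 and variance 1, subgaussian with variance proxy $O(1)$. Let $k\le p$, and let $v\in\{0,\pm1/\sqrt k\}^p$ be a unit vector. The samples are the columns of a matrix $X$, drawn from one of
\[
H_0:\ X=\Xi,\qquad\qquad H_v:\ X=\Xi+\sqrt\lambda\,vg^T.
\]
{\em Detection} asks which hypothesis holds, and {\em estimation} asks for an approximation to $v$ under $H_v$. The empirical covariance matrix is $\hSigma=\frac1nXX^T$.

\subsection{The degree-4 relaxation}

The program of \cite{MW15} relaxes the maximum of $x^T\hSigma x$ over the vectors $x\in\{0,\pm1\}^p$ with $k$ nonzero entries. Its variable is a linear functional $M$ on polynomials of degree at most 4, with $M(1)=1$.
\begin{align}
\SoS(\hSigma)=\max\quad&\textstyle\sum_{s,t}M(x_sx_t)\hSigma_{st}\notag\\
\text{subject to}\quad&\textstyle\sum_iM(x_i^2)=k\tag{C1}\label{C1}\\
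&\textstyle\sum_{s,t}|M(x_sx_t)|\le k^2\tag{C2}\label{C2}\\
&M(x_s^3x_t)=M(x_sx_t)\quad\text{for all }s,t\tag{C3}\label{C3}\\
&\textstyle\sum_iM(x_i^2x_sx_t)=kM(x_sx_t)\quad\text{for all }s,t\tag{C4}\label{C4}\\
&\textstyle\sum_{i,j,s,t}|M(x_ix_jx_sx_t)|\le k^4\tag{C5}\label{C5}\\
&M(f^2)\ge0\quad\text{whenever }\deg f\le2.\tag{C6}\label{C6}
\end{align}
The associated test answers $H_v$ when $\SoS(\hSigma)>(1+\lambda/2)k$. The associated estimate of $vv^T$ is $M_2^*/k$, where $M_2^*=(M^*(x_sx_t))_{s,t}$ for a maximizer $M^*$.

\section{Main results}\label{sec:results}

\subsection{The lower bound for detection}

\begin{theorem}\label{thm:detect}
There is a constant $C$ with the following property. Suppose that $\lambda\ge1$, $p\ge C\lambda n$, and
\[
C\max\bigl\{\lambda^{7/6}\sqrt n\,\log^{2/3}p,\ \lambda^3\log^3p\bigr\}\le k\le p.
\]
Then under $H_0$, with probability at least $1-p^{-10}$, we have $\SoS(\hSigma)\ge10\lambda k$. In particular the test gives the wrong answer.
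\end{theorem}

Theorem~3.1 of \cite{MW15} has the same conclusion under the hypotheses $1\le\lambda<\min\{k^{1/4},\sqrt n\}$, $p\ge C'\lambda n$ and $k\ge C'\lambda^{7/6}\sqrt n\log^rp$, for some constants $C'$ and $r$. It follows from Theorem~\ref{thm:detect} with $C'=C^4$ and $r=12$, since then $k=k^{3/4}k^{1/4}\ge C\lambda^3\log^3p$.

\subsection{A consequence for estimation}

Ma and Wigderson deduce an estimation bound from their construction by an argument of \cite{KNV15}. We include the corresponding deduction from ours. It plays no part in the proof of Theorem~\ref{thm:detect}.

\begin{theorem}\label{thm:estimate}
There is a constant $C$, and for each $B$ a constant $C_B$, with the following property. Suppose that $C(1+\lambda)n\le p\le Bn$ and $C_B\sqrt n\log^{2/3}p\le k\le p/10$. Then under $H_v$, with probability at least $1-p^{-10}$, every maximizer satisfies $\|M_2^*/k-vv^T\|\ge1/5$.
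\end{theorem}

Theorem~3.2 of \cite{MW15} is stated for $p\ge2\lambda n$, but its proof takes $\lambda\ge1$ and $p\ge C\lambda n$ with $C$ large. Theorem~\ref{thm:estimate} covers the latter range. We make no claim for the constant 2.

\section{Design of the distribution}\label{sec:design}

In this section the data are fixed, and expectations refer to our own random choices. Let $S$ be a $q\times q$ principal submatrix of $\hSigma$, so that $S$ is PSD of rank at most $n$. We construct a random vector $x\in\R^q$ on the corresponding coordinates and set the other $p-q$ coordinates to zero. The {\em defect} of $x$ is the matrix $D(x)$ with entries
\[
D(x)_{st}=\E[(x_s^3-x_s)x_t].
\]
If $\|x\|^2=k$ always, then $M(f)=\E f(x)$ satisfies \eqref{C1}, \eqref{C4} and \eqref{C6}. Constraint \eqref{C3} says that $D(x)=0$. So we need a distribution on the sphere with no defect, a large value of $\E x^TSx$, and the $\ell_1$ bounds \eqref{C2} and \eqref{C5}. (If desired, multiplying $x$ by an independent random sign also makes all odd moments vanish.)

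We use two properties of $S$.

\begin{condition}[Pseudorandomness with parameter $0<\mu\le1$]\label{cond}
\begin{align}
|S_{st}-I_{st}|&\le\mu&&\text{for all }s,t,\tag{P1}\label{P1}\\
\Bigl|\sum_{\ell\ne s,t}S_{s\ell}S_{\ell t}\Bigr|&\le q\mu^3&&\text{for all }s\ne t.\tag{P2}\label{P2}
\end{align}
\end{condition}

Put $\rho=1+(q-1)\mu^2$. In the application $q\approx\lambda n$, $\mu\approx\sqrt{(\log p)/n}$ and $\rho\approx\lambda\log p$. Let $\delta\le10^{-3}$ be a small positive absolute constant, fixed in the proof of Theorem~\ref{thm:mix}. Here and in Section~\ref{sec:analysis} we assume Condition~\ref{cond} and
\begin{equation}\label{eq:range}
\rho^3\le\delta^2k,\qquad\rho^{2/3}\sqrt q\le\delta k,\qquad k\le q.
\end{equation}
Since $\rho\ge\max\{1,q\mu^2\}$, these imply
\begin{equation}\label{eq:small}
\mu\le\sqrt{\rho/k}\le\delta,\qquad q\mu\le\sqrt{\rho q}\le\delta k,\qquad q\mu^3\le\sqrt{\rho^3/k}\le\delta.
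\end{equation}
Let $V$ be the matrix with unit diagonal and $V_{st}=S_{st}/2$ for $s\ne t$. By Condition~\ref{cond}, for $s\ne t$,
\begin{equation}\label{eq:V}
|V_{st}|\le\mu/2,\qquad(V^2)_{ss}\le\rho,\qquad|(V^2)_{st}|\le\mu+q\mu^3/4\le\rho\mu.
\end{equation}

\subsection{The spiked vector}

Choose $\ell\in[q]$ uniformly and round the $\ell$-th row of $V$ as follows. Set $y_\ell=1$, and for $t\ne\ell$ choose $y_t\in\{\pm\mu\}$ independently with mean $V_{\ell t}$. Then $\|y\|^2=\rho$ always, so the {\em spiked vector}
\[
a=\sqrt{k/\rho}\;y
\]
has $\|a\|^2=k$. We have $\E y_s^2=\rho/q$, and $\E y_sy_t=(V^2)_{st}/q$ for $s\ne t$. Thus
\begin{equation}\label{eq:W}
\E aa^T=\frac kqW,\qquad\text{where }W_{ss}=1\text{ and }W_{st}=\frac{(V^2)_{st}}\rho\in[-\mu,\mu]\text{ for }s\ne t.
\end{equation}
The purpose of the rounding is the identity
\[
y_s^3=\mu^2y_s+(1-\mu^2)\mathbf 1\{\ell=s\}.
\]
It gives $\E y_s^3y_t=\mu^2\E y_sy_t+(1-\mu^2)V_{st}/q$ for all $s,t$, including $s=t$. After rescaling,
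\begin{equation}\label{eq:Da}
D(a)=\frac kq(\alpha V-\beta W),\qquad\text{where }\alpha=\frac{k(1-\mu^2)}{\rho^2}\text{ and }\beta=1-\frac{k\mu^2}\rho.
\end{equation}
Because $k\mu^2\le q\mu^2\le\rho$, and because $\mu^2$ and $\rho^2/k$ are at most $\delta^2$,
\begin{equation}\label{eq:ab}
0\le\beta\le1,\qquad\alpha-\beta\ge\frac k{2\rho^2}\ge2.
\end{equation}
For \eqref{C5} we also need the following bound.

\begin{lemma}\label{lem:spiked}
$\displaystyle\sum_{i,j,s,t\text{ distinct}}|\E a_ia_ja_sa_t|\le2k^2q^{3/2}$.
\end{lemma}

\subsection{The flat vector}

For any random $\sigma\in\{\pm1\}^q$, the {\em flat vector} $b=\sqrt{k/q}\,\sigma$ has $\|b\|^2=k$ and $b_s^3=(k/q)b_s$. Hence
\begin{equation}\label{eq:Db}
D(b)=-\frac kq\Bigl(1-\frac kq\Bigr)\E\sigma\sigma^T.
\end{equation}
To cancel \eqref{eq:Da}, we want $\E\sigma\sigma^T$ to equal
\[
K=\frac{\alpha V-\beta W}{\alpha-\beta}.
\]
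This matrix is symmetric with unit diagonal, and $|K_{st}|\le\frac{\alpha+\beta}{\alpha-\beta}\mu\le2\mu$ for $s\ne t$. It is a small perturbation of $V$, and this is enough for the required signs to exist.

\begin{lemma}\label{lem:flat}
We have $K\succeq\frac25(S+I)$. Moreover, there is a random $\sigma\in\{\pm1\}^q$ with $\E\sigma\sigma^T=K$ and $|\E\sigma_i\sigma_j\sigma_s\sigma_t|\le C_0\mu^2$ for all distinct $i,j,s,t$. Here $C_0$ is an absolute constant independent of $\delta$.
\end{lemma}

\subsection{The mixture}

Let $b$ be the flat vector made from this $\sigma$. Let $x$ equal $a$ with probability $w$ and $b$ with probability $1-w$, where $w\in[0,1]$ solves
\begin{equation}\label{eq:w}
w(\alpha-\beta)=(1-w)(1-k/q).
\end{equation}
By \eqref{eq:ab}, $w\le2\rho^2/k\le2\delta^2$.

\begin{theorem}\label{thm:mix}
Under Condition~\ref{cond} and \eqref{eq:range}, the moments of $x$ satisfy \eqref{C1}--\eqref{C6} and have objective value at least $kq/(3n)$.
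\end{theorem}

\begin{proof}
Note that $\E xx^T=\frac kq\bigl(wW+(1-w)K\bigr)$.
\begin{itemize}
\item Constraints \eqref{C1}, \eqref{C4}, \eqref{C6}: these hold because $x$ is a random vector with $\|x\|^2=k$.

\item Constraint \eqref{C3}: by \eqref{eq:Da}, \eqref{eq:Db} and \eqref{eq:w},
\[
D(x)=wD(a)+(1-w)D(b)=\frac kq\bigl[w(\alpha-\beta)-(1-w)(1-k/q)\bigr]K=0.
\]

\item Constraint \eqref{C2}: the off-diagonal entries of $W$ and $K$ have magnitude at most $2\mu$. So by \eqref{eq:small}, $|\E xx^T|_1\le k+2kq\mu\le k+2\delta k^2\le k^2$.

\item Constraint \eqref{C5}: the quadruples with a repeated index contribute at most $6\E[\|x\|^2|x|_1^2]\le6qk^2$. Lemmas~\ref{lem:spiked} and~\ref{lem:flat} bound the others. By \eqref{eq:range}, \eqref{eq:small} and $w\le2\rho^2/k$, the total is at most
\[
6qk^2+4k\rho^2q^{3/2}+C_0k^2(q\mu)^2\le(6\delta^2+4\delta^3+C_0\delta^2)k^4.
\]
We fix $\delta$ so that this is at most $k^4$.

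\item Objective value: since $S$ has rank at most $n$, we have $\inner{S,S}\ge(\tr S)^2/n\ge(1-\mu)^2q^2/n$. Using $S\succeq0$, $W\succeq0$ and $K\succeq\frac25S$,
\[
\inner{\E xx^T,S}\ge(1-w)\frac kq\cdot\frac25\inner{S,S}\ge\frac25(1-w)(1-\mu)^2\frac{kq}n\ge\frac{kq}{3n}.\qedhere
\]
\end{itemize}
\end{proof}

\section{Proofs of Theorems~\ref{thm:detect} and~\ref{thm:estimate}}\label{sec:proofs}

We now choose $q$ and $\mu$. When $k$ is a large multiple of $\lambda n$ the mixture is not needed, because a sparse vector already has a large value.

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Each entry $\xi$ of $\Xi$ satisfies $1=\E\xi^2\le(\E|\xi|)^{2/3}(\E\xi^4)^{1/3}$. Hence $\E|\xi|\ge2\kappa$ for a constant $\kappa\in(0,1/2]$. Put $q=\lceil10\lambda n/\kappa^2\rceil$. For large $C$ we have $40\lambda n\le q\le p$.

Suppose first that $k\ge q$. The vector with $x_i=\sign(X_{i1})$ for $i\le k$ and $x_i=0$ otherwise gives a feasible point $M(f)=f(x)$. By Fact~\ref{fact:bernstein}, $\sum_{i\le k}|X_{i1}|\ge\kappa k$ except with probability $2e^{-c\kappa^2k}\le p^{-10}$. The first sample alone then gives $x^T\hSigma x\ge\kappa^2k^2/n\ge10\lambda k$.

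Now suppose that $k<q$. Let $S$ be the leading $q\times q$ submatrix of $\hSigma$, and let $\mu=A\sqrt{(\log p)/n}$ with $A$ from Lemma~\ref{lem:random}. Since $C\lambda^3\log^3p\le k<q=O(\lambda n)$, we have $\mu\le1$ for large $C$. So Condition~\ref{cond} holds with probability at least $1-p^{-11}$. Also $\rho\le1+q\mu^2=O(\lambda\log p)$, whence
\[
\rho^3=O(\lambda^3\log^3p),\qquad\rho^{2/3}\sqrt q=O(\lambda^{7/6}\sqrt n\log^{2/3}p).
\]
Thus \eqref{eq:range} holds for large $C$, and Theorem~\ref{thm:mix} gives $\SoS(\hSigma)\ge kq/(3n)\ge10\lambda k$.
\end{proof}

For estimation, the rows that carry no signal already give a value that no solution close to $kvv^T$ can reach.

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
The hypotheses force $\sqrt n\ge C_B/B$, so we may assume that $n$ is large in terms of $B$. Let $S$ be indexed by the $q=p-k\ge0.9p$ coordinates outside the support of $v$, and take $\mu$ as in Lemma~\ref{lem:random}. Then $\mu\le1$ and $\rho=O(B\log p)$, so \eqref{eq:range} holds for large $C_B$. By Theorem~\ref{thm:mix}, with probability at least $1-p^{-11}$ the PSD matrix $N=M_2^*/k$, which has trace one, satisfies $\inner{N,\hSigma}\ge0.3p/n$.

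By Facts~\ref{fact:bernstein} and~\ref{fact:norm}, except with probability $e^{-\Omega(n)}$ we have $\|g\|^2\le2n$, $\|\Xi^Tv\|^2\le2n$ and $\|\Xi\|\le\sqrt p+O(\sqrt n)$. Put $\Pi=I-vv^T$, so that $X^T=X^Tvv^T+\Xi^T\Pi$. If $\|N-vv^T\|<1/5$, then $\tr(\Pi N)=1-v^TNv<1/5$, and
\[
\sqrt{0.3p}\le\|X^TN^{1/2}\|_F\le\|X^Tv\|+\|\Xi\|\sqrt{\tr(\Pi N)}\le\sqrt{0.2p}+O\bigl(\sqrt{(1+\lambda)n}\bigr).
\]
This is impossible when $p\ge C(1+\lambda)n$ and $C$ is large.
\end{proof}

\section{Analysis of the vectors $a$ and $b$}\label{sec:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:spiked}]
Let $T=\sum_\ell V_\ell^{\otimes4}$, where $V_\ell$ is the $\ell$-th row of $V$. The coordinates of $y$ are independent given $\ell$, so $\E y_iy_jy_sy_t=T_{ijst}/q$ for distinct indices. By \eqref{eq:V} and \eqref{eq:small},
\[
\|T\|_F^2=\sum_{\ell,m}\bigl((V^2)_{\ell m}\bigr)^4\le\rho^4(q+q^2\mu^4)\le2q\rho^4.
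\]
By Cauchy--Schwarz, $|T|_1\le q^2\|T\|_F\le2q^{5/2}\rho^2$. Multiplying by $(k/\rho)^2/q$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
We use twice that the spectral norm of a symmetric matrix is at most its largest absolute row sum.
\begin{itemize}
\item The lower bound on $K$: the matrix $V-S/2$ is diagonal with entries at least $(1-\mu)/2$. So $V\succeq0.49(S+I)$, and in particular $I\preceq3V$. By \eqref{eq:V} and \eqref{eq:small}, $\|V\|^2=\|V^2\|\le\rho(1+q\mu)\le\rho k$, so $V^2\preceq\sqrt{\rho k}\,V$. By \eqref{eq:W}, $W-V^2/\rho$ is diagonal with entries at most 1. Therefore
\[
W\preceq V^2/\rho+I\preceq\bigl(\sqrt{k/\rho}+3\bigr)V\preceq4\sqrt{k/\rho}\;V.
\]
As $0\le\beta/\alpha\le2\rho^2/k$, we get $(\beta/\alpha)W\preceq8\sqrt{\rho^3/k}\,V\preceq8\delta V$. Hence
\[
K=\frac\alpha{\alpha-\beta}\Bigl(V-\frac\beta\alpha W\Bigr)\succeq(1-8\delta)V\succeq\frac25(S+I).
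\]

\item The signs: let $R_{st}=\sin(\frac\pi2K_{st})$. Then $R$ has unit diagonal, and
\[
R=\tfrac\pi2K-(\tfrac\pi2-1)I+\Delta,
\]
where $\Delta$ has zero diagonal. From $|\sin u-u|\le|u|^3/6$ and $|K_{st}|\le2\mu$ we get $|\Delta_{st}|\le6\mu^3$, so $\|\Delta\|\le6q\mu^3\le6\delta$. The least eigenvalue of $R$ is therefore at least $\frac\pi5-\frac\pi2+1-6\delta>0$. Take $z\sim\mathcal N(0,R)$ and $\sigma_s=\sign(z_s)$. By Fact~\ref{fact:arcsine}, $\E\sigma\sigma^T=K$.

\item The fourth moments: for four jointly Gaussian standard variables with correlations $\theta\in[-\frac14,\frac14]^6$, let $F(\theta)$ be the expected product of their signs. On this cube the covariance matrix has eigenvalues in $[\frac14,\frac74]$. We may thus differentiate the density under the integral, and $F$ has bounded second derivatives. If at most one correlation is nonzero, then some variable is independent of the other three, and $F(\theta)=0$. So $F$ and its gradient vanish at the origin, and Taylor's theorem gives $|F(\theta)|=O(\|\theta\|^2)$. For four distinct coordinates of $z$, each correlation has magnitude at most $\pi\mu\le\frac14$. This gives the bound $C_0\mu^2$.\qedhere
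\end{itemize}
\end{proof}

\section{Pseudorandomness of the data}\label{sec:random}

\begin{lemma}\label{lem:random}
There is a constant $A$ with the following property. Suppose that $n\le q\le p$ and $\mu=A\sqrt{(\log p)/n}\le1$. Let $\Xi_1,\dots,\Xi_q$ be $q$ given rows of $\Xi$, and let $S_{st}=\inner{\Xi_s,\Xi_t}/n$. Then $S$ satisfies Condition~\ref{cond} with probability at least $1-p^{-11}$.
\end{lemma}

\begin{proof}
The sum $nS_{st}=\sum_j\Xi_{sj}\Xi_{tj}$ has mean $nI_{st}$. By Fact~\ref{fact:bernstein}, each inequality in \eqref{P1} fails with probability at most $2e^{-cn\mu^2}$.

For \eqref{P2}, fix $s\ne t$ and condition on values of $\Xi_s,\Xi_t$ for which $S_{ss}$, $S_{tt}$ and $S_{st}$ obey \eqref{P1}. The variables
\[
Z_\ell=nS_{s\ell}S_{\ell t}=\inner{\Xi_\ell,\Xi_s/\sqrt n}\,\inner{\Xi_\ell,\Xi_t/\sqrt n}\qquad(\ell\ne s,t)
\]
are then independent, with mean $S_{st}\in[-\mu,\mu]$. Both factors have variance proxy $O(1)$, since $S_{ss},S_{tt}\le2$. By Fact~\ref{fact:bernstein}, $|\sum_\ell Z_\ell|\le2q\mu$ except with probability $2e^{-cq\mu^2}$. Dividing by $n$ and using $n\mu^2\ge2$ gives \eqref{P2}.

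The total failure probability is at most $4q^2e^{-cn\mu^2}\le4p^{2-cA^2}$, which is below $p^{-11}$ for large $A$.
\end{proof}

\section{Toolbox}\label{sec:tools}

The following facts are standard. The last is needed only for Theorem~\ref{thm:estimate}.

\begin{fact}[Bernstein's inequality; {\cite[Lemma 2.7.7 and Theorem 2.8.1]{Ver18}}]\label{fact:bernstein}
Let $Z$ be a sum of at most $m$ independent random variables, each a product of two (possibly dependent) variables of subgaussian norm $O(1)$. There is a constant $c>0$ such that, for $0<u\le1$,
\[
\Pr\bigl[|Z-\E Z|>mu\bigr]\le2e^{-cmu^2}.
\]
\end{fact}

\begin{fact}[Arcsine formula; {\cite[Lemma 3.6.6]{Ver18}}]\label{fact:arcsine}
If $z,z'$ are jointly Gaussian standard variables with correlation $\theta$, then $\E[\sign(z)\sign(z')]=\frac2\pi\arcsin\theta$.
\end{fact}

\begin{fact}[{\cite[Theorem 4.6.1]{Ver18}}]\label{fact:norm}
The matrix $\Xi$ of Section~\ref{sec:model} satisfies $\|\Xi\|\le\sqrt p+O(\sqrt n)$ with probability at least $1-2e^{-n}$.
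\end{fact}

\section{Conclusions and open questions}\label{sec:end}

The degree-4 relaxation of Sparse PCA fails for a concrete reason: it checks $x_i^3=x_i$ only on average, and a rare spike can compensate for coordinates that are usually too small. This explanation stops at degree 6. There the constraints include $M((x_i^3-x_i)^2)=0$, which forces a true distribution to be supported on $\{0,\pm1\}^p$. It would be interesting to find a comparably short proof at that degree.

The exponent $7/6$ of $\lambda$ comes from a single place, the contribution of the spiked vector to \eqref{C5}. Every other step works once $k$ is a large multiple of $\lambda\sqrt{n\log p}+\lambda^3\log^3p$. Ma and Wigderson asked whether the exponent can be lowered to 1 for all $p\ge C\lambda n$, and our proof does not settle this.

\end{document}
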